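# A Short Proof of Completeness for the Constrained SAGE Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $f$ be a signomial with $l$ terms, and let $w$ be the sum of its exponentials. Wang, Jaini, Yu and Poupart proved that if the exponents are rational and $f$ is positive on a compact convex set, then $w^rf$ has a constrained Sums-of-AM/GM Exponential (SAGE) certificate for some $r$. We reprove this theorem by writing the certificate down. We first shift $f$ by a multiple of $w$ to make its coefficients nonnegative. We then split $w^rf$, by the multinomial theorem, into pieces with at most one negative term each. The Cauchy–Schwarz inequality shows that every piece is nonnegative on the set. No Positivstellensatz is used. The proof covers real exponents and arbitrary compact sets, and it shows that $r+1\ge (l-1)M/\delta$ suffices, where $-M\le 0$ is a lower bound on the coefficients of $f$ and $\delta>0$ is the minimum of $f/w$ on the set.

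## 1 Introduction

Given exponents $a_1,\dots,a_l\in\mathbb R^n$ and coefficients $c_1,\dots,c_l\in\mathbb R$, the function
$$f(x)=\sum_{j=1}^l c_j\exp(a_j^\top x)$$
is called a *signomial*. It is a *posynomial* when no coefficient is negative. Minimizing a posynomial under upper bounds on other posynomials is geometric programming, a convex problem with many uses in engineering [2]. With coefficients of both signs, minimization is NP-hard in general.

A number $\gamma$ bounds $f$ from below on a set $C$ exactly when $f-\gamma$ is nonnegative on $C$. Lower bounds can therefore be computed by searching for certificates of nonnegativity. This article concerns the constrained SAGE certificates, and the fact that they certify every signomial that is positive on a compact set, after multiplication by a power of a fixed posynomial.

## 2 Outline and Contribution

Sections 3–5 recall the earlier work and the definitions. Section 6 states the completeness theorem, and Section 7 proves it.

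Our contribution is the proof. It consists of one explicit decomposition, checked by a comparison of multinomial coefficients and one application of Cauchy–Schwarz. It also bounds the level at which the certificate appears. For minimization over a nonempty compact set, with $0$ among the exponents, this gives an error of $O(1/r)$ at level $r$.

The appendix derives the more general theorem of Dressler and Murray by the same method. Nothing in the main text depends on it.

## 3 Background

In 2016, Chandrasekaran and Shah [1] introduced SAGE certificates for nonnegativity on $\mathbb R^n$. Murray, Chandrasekaran and Wierman [7] extended them to convex sets, as did Wang, Jaini, Yu and Poupart [13] independently.

In 2020, Wang et al. [13, Theorem 5] proved completeness for rational exponents and compact intersections of rational halfspaces. Their revised version states the result for all compact convex sets. The proof encodes the exponents and the halfspaces as binomial constraints, adds redundant constraints, homogenizes, and extracts a finite subsystem. It then applies the Positivstellensatz of Dickinson and Povh [3], an extension of Pólya's theorem [9].

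In 2022, Dressler and Murray [4, Theorem 4.1 and Corollary 4.2] allowed real exponents, polynomial expressions in the exponentials, and additional signomial constraints. Their proof is also a reduction to [3]. These two proofs are the closest earlier work and the only ones we know. Neither theorem comes with a bound on the level.

The ingredients used below are classical. Multinomial expansion is the basis of Pólya's theorem and of its effective form by Powers and Reznick [10]. Identity (3) below is equivalent to the formula for the mean of Pearson's chi-square statistic [8]. It is also a formula for the Laplacian of a power of the norm, of the kind used for Reznick's theorem on uniform denominators [11, 6]. We have not found these ingredients used to construct SAGE certificates.

## 4 Notations

Fix $A=[a_1,\dots,a_l]\in\mathbb R^{n\times l}$, and write
$$y_j=\exp(a_j^\top x),\qquad w=y_1+\dots+y_l,\qquad f=c_1y_1+\dots+c_ly_l .$$
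Multi-indices $\alpha,\beta$ range over $\mathbb Z_+^l$, and $e_j$ is the $j$th unit vector. We put $|\alpha|=\sum_j\alpha_j$ and $y^\alpha=\prod_j y_j^{\alpha_j}=\exp((A\alpha)^\top x)$. For $|\alpha|=N$, let $\binom N\alpha=N!/(\alpha_1!\cdots\alpha_l!)$. The multinomial theorem reads
$$w^N=\sum_{|\alpha|=N}\binom N\alpha y^\alpha. \tag{1}$$

## 5 Constrained-SAGE Relaxation and Its Hierarchy

**Definition 1.** Let $E\subset\mathbb R^n$ be finite, let $b\in E$, and let $C\subseteq\mathbb R^n$. The cone $AGE(E,C,b)$ consists of the signomials $\sum_{a\in E}d_a\exp(a^\top x)$ that are nonnegative on $C$ and have $d_a\ge0$ for all $a\ne b$. We set
$$SAGE(E,C)=\sum_{b\in E}AGE(E,C,b).$$

For convex $C$, membership in these cones can be expressed by relative entropy inequalities involving the support function of $C$ [7, 13]. This is what makes them useful in computation, but our proof needs only the definition.

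**Definition 2.** Let $E_N(A)=\{A\alpha:|\alpha|=N\}$. The signomial $f$ is *certified on $C$ at level $r\in\mathbb Z_+$* if
$$w^rf\in SAGE(E_{r+1}(A),C).$$

Since $w>0$, a certified signomial is nonnegative on $C$. One may also define $E_N(A)$ with $|\alpha|\le N$. This only enlarges the cone, so our results hold under that convention too.

## 6 A Completeness Theorem

**Theorem 1.** *Let $f=\sum_{j=1}^l c_j\exp(a_j^\top x)$ have real exponents, and let $M\ge0$ satisfy $c_j\ge-M$ for all $j$. Let $C\subseteq\mathbb R^n$ and $r\in\mathbb Z_+$. If*
$$(r+1)\,f\ \ge\ (l-1)\,M\,w\quad\text{on } C, \tag{2}$$
*then $w^rf\in SAGE(E_{r+1}(A),C)$.*

*In particular, if $C$ is compact and $f$ is positive on $C$, then $w^rf\in SAGE(E_{r+1}(A),C)$ for all sufficiently large $r$.*

The last sentence contains the completeness theorem of [13], in both its original and its revised form.

## 7 Proof of Completeness Theorem

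The plan is to write $f=g-Mw$ with $g$ a posynomial. Then $w^rf=gw^r-Mw^{r+1}$, and (1) lists the negative terms. We divide $gw^r$ into posynomial shares, one for each negative term, so that each share dominates its term on $C$. Lemma 1 supplies the division.

### 7.1 Splitting a Power of $w$

For $|\alpha|=N\ge1$, define
$$u_\alpha=\sum_{j:\,\alpha_j>0}\alpha_j^2\,y^{\alpha-e_j}=y^\alpha\sum_{j=1}^l\frac{\alpha_j^2}{y_j}.$$
This is a homogeneous polynomial in $y$ of degree $N-1$ with nonnegative coefficients.

**Lemma 1.** *For $N\ge 1$ and all positive reals $y_1,\dots,y_l$ with sum $w$,*
$$\sum_{|\alpha|=N}\binom N\alpha u_\alpha=N(N+l-1)\,w^{N-1}, \tag{3}$$
$$w\,u_\alpha\ge N^2y^\alpha\qquad\text{whenever }|\alpha|=N. \tag{4}$$

**Proof of Lemma 1.** For $|\beta|=N-1$, the coefficient of $y^\beta$ on the left of (3) is
$$\sum_{j=1}^l\binom N{\beta+e_j}(\beta_j+1)^2=N\binom{N-1}\beta\sum_{j=1}^l(\beta_j+1)=N(N+l-1)\binom{N-1}\beta .$$
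By (1), this is also its coefficient on the right. Inequality (4) is $y^\alpha$ times the Cauchy–Schwarz inequality
$$\Big(\sum_j y_j\Big)\Big(\sum_j\frac{\alpha_j^2}{y_j}\Big)\ge\Big(\sum_j\alpha_j\Big)^2=N^2. \qquad\blacksquare$$

### 7.2 The SAGE Decomposition

**Proof of Theorem 1.** Put $N=r+1$ and $g=f+Mw=\sum_j(c_j+M)y_j$, which is a posynomial. By (3) and (1),
$$w^rf=gw^{N-1}-Mw^N=\sum_{|\alpha|=N}\binom N\alpha\left(\frac{g\,u_\alpha}{N(N+l-1)}-My^\alpha\right). \tag{5}$$

The product $gu_\alpha$ is a nonnegative combination of monomials of degree $N$ in $y$. So the expression in large parentheses has its exponents in $E_N(A)$, and only its coefficient at $A\alpha$ can be negative. This remains true if different monomials have the same exponent and are collected.

On $C$, hypothesis (2) says that $Ng\ge(N+l-1)Mw$. Hence, by (4),
$$\frac{g\,u_\alpha}{N(N+l-1)}\ \ge\ \frac{M\,w\,u_\alpha}{N^2}\ \ge\ My^\alpha\quad\text{on }C .$$
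Thus the summand of (5) indexed by $\alpha$ lies in $AGE(E_N(A),C,A\alpha)$, and $w^rf\in SAGE(E_N(A),C)$.

Finally, if $C$ is compact and $f>0$ on $C$, then $f/w\ge\delta$ on $C$ for some $\delta>0$. So (2) holds as soon as $r+1\ge(l-1)M/\delta$. $\blacksquare$

### 7.3 Discussion

The decomposition (5) does not depend on $C$. The set enters only through the pointwise inequality (2). This is why the proof needs neither a description of $C$ nor any knowledge of the relations among the exponents. Compactness serves only to bound $f/w$ away from zero.

The same inequality gives a convergence rate for the lower bounds
$$f^{(r)}_{SAGE}=\sup\{\gamma: w^r(f-\gamma)\in SAGE(E_{r+1}(A),C)\}.$$

**Corollary 1.** *Suppose that $a_1=0$ and that $C$ is nonempty and compact. Let $f^*=\min_Cf$, $W=\max_Cw$ and $M=\max\{0,\,f^*-c_1,\,-c_2,\dots,-c_l\}$. Then for every $r\in\mathbb Z_+$,*
$$0\le f^*-f^{(r)}_{SAGE}\le\frac{(l-1)MW}{r+1}.$$

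**Proof of Corollary 1.** Certified signomials are nonnegative on $C$, which gives the left inequality. For the right one, take $\gamma=f^*-(l-1)MW/(r+1)$. Since $\gamma\le f^*$, the coefficients $c_1-\gamma,c_2,\dots,c_l$ of $f-\gamma$ are all at least $-M$. On $C$ we have $(r+1)(f-\gamma)\ge(l-1)MW\ge(l-1)Mw$. So Theorem 1 applies to $f-\gamma$. $\blacksquare$

## Appendix: Higher Degree and Signomial Constraints

We show that Lemma 1 also yields Theorem 4.1 of Dressler and Murray [4], stated there for compact convex $C$. Assume that $a_1=0$, so that $y_1=1$. Let $\mathbb R[A]$ be the ring of signomials that are polynomials in $y_1,\dots,y_l$.

**Theorem 2.** *Let $C\subset\mathbb R^n$ be compact, and let $f,q_1,\dots,q_m\in\mathbb R[A]$. Suppose that $f$ is positive on $\{x\in C:q_i(x)\ge0\text{ for all }i\}$. Then*
$$w^rf=\lambda_0+\sum_{i=1}^m\lambda_iq_i$$
*for some $r\in\mathbb Z_+$, some posynomials $\lambda_1,\dots,\lambda_m\in\mathbb R[A]$, and some $\lambda_0\in SAGE(E_N(A),C)$ with $N\ge1$.*

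**Proof of Theorem 2.** *The case $m=0$.* Using $y_1=1$, write $f$ as a homogeneous polynomial of degree $d\ge1$ in $y$. Choose $M\ge0$ so that $g=f+Mw^d$ has nonnegative coefficients, and choose $\delta>0$ so that $f\ge\delta w^d$ on $C$.

Treating $y_1,\dots,y_l$ as indeterminates, define a linear map $T$ on homogeneous polynomials of positive degree by
$$Ty^\alpha=\frac{u_\alpha}{k(k+l-1)},\qquad k=|\alpha|.$$
This map lowers the degree by one and preserves nonnegativity of coefficients. By (3), $Tw^k=w^{k-1}$. By (4), every homogeneous $p$ of degree $k$ with nonnegative coefficients satisfies $w\,Tp\ge\kappa_kp$ on the positive orthant, where $\kappa_k=k/(k+l-1)$ is nondecreasing in $k$.

Let $N=r+d$. Applying these facts $d$ times gives $T^dw^N=w^r$, and $w^d\,T^dy^\alpha\ge\kappa_{r+1}^d\,y^\alpha$ for $|\alpha|=N$. Therefore
$$w^rf=\sum_{|\alpha|=N}\binom N\alpha\big(g\,T^dy^\alpha-My^\alpha\big).$$
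Each expression $g\,T^dy^\alpha-My^\alpha$ has exponents in $E_N(A)$ and at most one negative term. On $C$ it is at least $\big((M+\delta)\kappa_{r+1}^d-M\big)y^\alpha$. This is nonnegative for large $r$, because $\kappa_{r+1}\to1$.

*The general case.* We may assume that $C$ is nonempty. We remove the constraints by a standard penalty argument (compare [12]). Let $h_i=\max\{-q_i,0\}$. The relatively open sets
$$\Big\{x\in C:f+t\sum_ih_i^2>0\Big\},\qquad t\ge0,$$
increase with $t$ and cover $C$. By compactness, one of them equals $C$. For that $t$, since $h_i^2=-h_iq_i$, we have $f-\sum_ith_iq_i>0$ on $C$.

Let $\eta=\min_C1/w>0$. Regard each $q_i$ as a polynomial in $y$. On the standard simplex $\{z\in\mathbb R_+^l:\sum_jz_j=1\}$, define the continuous nonnegative function
$$\phi_i(z)=t\max\big\{-q_i\big(z/\max\{z_1,\eta\}\big),\,0\big\}.$$
Since $y_1=1$, we have $\phi_i(y/w)=th_i$ on $C$.

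Bernstein's theorem [5] states that, for every continuous $\phi$ on the simplex, the polynomials $\sum_{|\alpha|=k}\phi(\alpha/k)\binom k\alpha z^\alpha$ converge uniformly to $\phi$ as $k\to\infty$. Hence the posynomials
$$\mu_i=\sum_{|\alpha|=k}\phi_i(\alpha/k)\binom k\alpha y^\alpha$$
satisfy $\mu_i/w^k\to th_i$ uniformly on $C$. So for large $k$, the signomial $F=w^kf-\sum_i\mu_iq_i\in\mathbb R[A]$ is positive on $C$.

By the case $m=0$, we have $w^sF\in SAGE(E_N(A),C)$ for some $s$ and $N$. Take $r=s+k$, $\lambda_0=w^sF$ and $\lambda_i=w^s\mu_i$. $\blacksquare$
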